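# Exhaustive Inverse Regression for Componentwise Elliptical Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inverse regression estimates a part of the central subspace. That it finds the whole subspace is usually assumed, through a coverage condition on the unknown link. We show that for multivariate functional data this assumption can be replaced by one that does not involve the link. The predictor consists of $p$ possibly correlated curves, each elliptical with its own latent radius. The joint support of the radii has nonempty interior, the scatter operator is injective, and no moments are required. Let $K$ be the dimension of the central subspace. If $p\ge 2K-1$, then for a generic central subspace the first two inverse moments given the radii recover it *for all links simultaneously*. If $p\ge K$, the same holds with $K+1$ moments. If $p<K$, no fixed number of moments works for all links, whatever the subspace. Both thresholds are sharp. When two moments suffice and the canonical correlations between the curves are suitably bounded, a spectral estimator based on $d$ coefficients per curve has error $O_p(\sqrt{d/n}+b_d)$, where $b_d$ is the approximation error. The constant depends on the link but not on $d$.

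*Key words and phrases:* coverage condition, dimension reduction, elliptical distribution, functional data, phase retrieval, sliced inverse regression.

## 1. Introduction

Sufficient dimension reduction replaces a predictor by a few linear functionals that carry all of its information about a response. Sliced inverse regression (Li, 1991) and its second-order relatives (Cook and Weisberg, 1991; Li and Wang, 2007) compute these functionals from low-order moments of the predictor given the response. Ferré and Yao (2003) brought the approach to functional data. Solea, Christou and Song (2023), whose paper is our starting point, considered a vector of $p$ heavy-tailed curves with a joint elliptical distribution.

Two restrictions remain in that work. All curves must share one random radius, so that, for example, every brain region of a subject is inflated by the same factor. In addition, the target is only a subspace of the central subspace. Equality requires a coverage condition on the link, which is also assumed in the minimax theory of Chen et al. (2023). Portier and Delyon (2013) give sufficient conditions for coverage, again in terms of the link.

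The second restriction is known to be intrinsic for Gaussian predictors. Damian et al. (2024) showed that the first informative inverse moment can have arbitrarily high order, and that this order governs the sample size needed by statistical query and low-degree algorithms. Damian, Lee and Bruna (2025) treated several indices, and Latourelle-Vigeant and Misiakiewicz (2026) treated general spherical predictors. Existing positive results restrict the link, or perturb the model at random after the link is fixed (Cornacchia, Mikulincer and Mossel, 2025; Damian, Lee and Bruna, 2025).

In this article we show that removing the first restriction can remove the second. We give each curve its own radius. The predictor is then no longer elliptical, and the linearity condition can fail. However, the radii can be recovered from the curves, and their variation changes the covariance matrix of the indices from one subject to another. Enough variation of this kind exposes every direction of every link. Our contributions are as follows.

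- We determine how many radii are needed. Generically, two inverse moments are exhaustive for all links when $p\ge 2K-1$, and $K+1$ moments are when $p\ge K$. The exceptional set depends neither on the link nor on the law of the radii. When $p<K$, no finite order is enough.
- For uncorrelated curves we give a necessary and sufficient condition for two moments to be exhaustive for all links, and we use it to show that $2K-1$ cannot be lowered.
- We construct an estimator that needs no moments and no knowledge of the location, the scatter or the link, and we derive its rate.
- For $p<K$ we prove a statistical query lower bound, so the obstruction is not special to inverse regression.

Several ingredients have precedents. Conditioning inverse regression on another variable goes back to Chiaromonte, Cook and Li (2002), and our moments are conditional versions of the score moments of Babichev and Bach (2018). Changing variances are a source of identifiability in independent component analysis (Hyvärinen and Morioka, 2016). The number $2K-1$ is the generic threshold for real phase retrieval (Balan, Casazza and Edidin, 2006; Wang and Xu, 2019). We are not aware of an earlier connection between that problem and coverage.

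Section 2 introduces the model and its inverse moments. Section 3 contains the main theorems and the estimator, and Section 4 gives the convergence rate and the lower bound. All proofs are in the Appendix.

## 2. Componentwise elliptical random elements in Hilbert spaces

Let $\mathscr H_1,\dots,\mathscr H_p$ be infinite-dimensional separable Hilbert spaces and let $\mathscr H=\oplus_{j=1}^p\mathscr H_j$. For $s\in(0,\infty)^p$, let $D_s$ multiply the $j$th component by $s_j$.

**Definition 1.** A random element $X=(X^1,\dots,X^p)$ of $\mathscr H$ is *componentwise elliptical* if $X=\mu+D_SN$. Here $N$ is centred Gaussian with an injective covariance operator $\Sigma=(\Sigma_{jl})$, and the vector of radii $S\in(0,\infty)^p$ is independent of $N$.

**Assumption 1.** The support of $S$ has nonempty interior.

Each $X^j$ is elliptical in the sense of Boente, Salibián-Barrera and Tyler (2014). The radii may be dependent, and the curves may be Student or Cauchy processes. A finite-dimensional analogue is the alternative $t$ distribution of Finegold and Drton (2011). Curves that share a radius should be merged into one component, so the jointly elliptical model corresponds to $p=1$.

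**Remark 1.** By the strong law of large numbers, $S_j^2$ is the limiting average of the squared standardized principal component scores of $X^j$. Thus $S$ is almost surely a function of $X$.

Let $\beta_1,\dots,\beta_K\in\mathscr H$ be linearly independent, put $B\omega=\sum_k\omega_k\beta_k$ for $\omega\in\mathbb R^K$, and let $\xi=B^*(X-\mu)$. The real response $Y$ satisfies
$$
P(Y\in A\mid X)=\pi(\xi,A).
$$
The *link* $\pi$ is an arbitrary Markov kernel, so discrete responses and discontinuous regressions are allowed. We call $\pi$ *minimal* if there is no $v\ne0$ such that $\partial_v\pi(\cdot,A)=0$ for all $A$, in the sense of distributions. Finitely many linearly independent functionals of $X$ have a positive joint density. Hence, for a minimal link, $\mathcal S_{Y|X}=\operatorname{ran}B$ is the smallest finite-dimensional dimension reduction subspace (Cook, 1996).

### 2.1 Conditional inverse moments

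Given $S=s$, the predictor is Gaussian with covariance $\Sigma_s=D_s\Sigma D_s$. The indices $\xi$ then have the centred Gaussian density $\varphi_s$ with positive definite covariance
$$
\Gamma(s)=\sum_{j,l=1}^p s_js_lA_{jl},
$$
where $A_{jl}=A_{lj}$ is the symmetric part of the $K\times K$ matrix $(\langle\beta_k^j,\Sigma_{jl}\beta_{k'}^l\rangle)_{k,k'}$. We call $\theta=(A_{jl})_{j\le l}$ the *configuration*. It is *uncorrelated* if $A_{jl}=0$ for $j\neq l$.

For a bounded measurable $\psi$, put
$$
f_\psi(x)=\int\psi(y)\,\pi(x,dy),\qquad T_m(\psi,s)=(-1)^m\int f_\psi(x)\,\nabla^m\varphi_s(x)\,dx .
$$
Gaussian integration by parts gives
$$
\begin{aligned}
\mathbb E\{\psi(Y)(X-\mu)\mid S=s\}&=\Sigma_sB\,T_1(\psi,s),\\
\mathbb E[\psi(Y)\{(X-\mu)\otimes(X-\mu)-\Sigma_s\}\mid S=s]&=\Sigma_sB\,T_2(\psi,s)\,B^*\Sigma_s .
\end{aligned}\tag{2.1}
$$
In general, the conditional Hermite moment of order $m$ is $(\Sigma_sB)^{\otimes m}T_m(\psi,s)$. After applying $\Sigma_s^{-1}$, these moments span the following subspace.

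**Definition 2.** Let $\mathcal N_\ell$ be the set of $v\in\mathbb R^K$ whose contraction with $T_m(\psi,s)$ vanishes for all $1\le m\le\ell$, all bounded $\psi$, and all $s$ in the support of $S$. The *inverse regression subspace of order $\ell$* is $\mathcal S_\ell=B(\mathcal N_\ell^\perp)\subseteq\mathcal S_{Y|X}$.

Coverage at order $\ell$ means that $\mathcal S_\ell=\mathcal S_{Y|X}$.

## 3. Exhaustive inverse regression

### 3.1 Population level

The following theorem is the main result.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) If $p\ge2K-1$, there is a polynomial $\Pi$, depending only on $p$ and $K$, such that $\Pi(\theta)\neq0$ implies $\mathcal S_2=\mathcal S_{Y|X}$ for every minimal link. For every $\Sigma$, the set of $(\beta_1,\dots,\beta_K)$ with $\Pi(\theta)=0$ is closed, nowhere dense, and null for every nondegenerate Gaussian measure on $\mathscr H^K$.*

*(b) If $p\ge K$, the same statement holds, with another polynomial, for $\mathcal S_{K+1}$ in place of $\mathcal S_2$.*

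*(c) If $p<K$, then for every $\Sigma$, $B$ and $\ell$ there is a minimal link with a binary response for which $\mathcal S_\ell=\{0\}$.*

In (a) and (b) the link may be chosen after $\Sigma$, $B$ and the law of $S$. By (c), coverage cannot be guaranteed at any order for a jointly elliptical predictor with $K\ge2$, even when its radius is used.

The mechanism is easiest to see for uncorrelated curves. The moments (2.1) integrate the Fourier transform of $f_\psi$ against $\exp(-\sum_js_j^2\,\omega^\top A_{jj}\omega/2)$. Varying $s$ separates two frequencies precisely when the forms $\omega^\top A_{jj}\omega$ separate them. This leads to an exact criterion.

**Theorem 2.** *Suppose that Assumption 1 holds and $\Sigma_{jl}=0$ for $j\ne l$.*

*(a) We have $\mathcal S_2=\mathcal S_{Y|X}$ for every minimal link if and only if*
$$
\text{for all nonzero } b,\tilde b\in\operatorname{ran}B\text{ there is a } j \text{ with }\langle b^j,\Sigma_{jj}\tilde b^j\rangle\neq0. \tag{3.1}
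$$

*(b) If $p\le2K-2$, then (3.1) fails on a nonempty open set of $(\beta_1,\dots,\beta_K)$.*

*(c) If $p=K$, there is a nonempty open set of $(\beta_1,\dots,\beta_K)$, for each element of which some minimal link has $\mathcal S_K\ne\mathcal S_{Y|X}$.*

Thus the threshold $2K-1$ in Theorem 1(a) is sharp, and so is the order $K+1$ in Theorem 1(b) when $p=K$. For correlated curves the exponent is not linear in the $s_j^2$, and the separation argument is unavailable. The proof of Theorem 1(a) instead derives a differential equation along the ray $s_1=\dots=s_p$ and shows that no bounded link can solve it.

### 3.2 Sample level

For each $j$, fix linearly independent $e^j_1,e^j_2,\ldots\in\mathscr H_j$. We fix the scale of $S_j$ by the convention $\langle e_1^j,\Sigma_{jj}e^j_1\rangle=1$. Let $E_d=\oplus_j\operatorname{span}(e_1^j,\dots,e_d^j)$, identified with $\mathbb R^{pd}$. Let $x\in\mathbb R^{pd}$ collect the coefficients $\langle e^j_k,X^j\rangle$, $k\le d$.

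Choose a Lipschitz function $\chi\ge0$ with compact support in $(0,\infty)^p$ that is positive at some interior point of the support of $S$. Enumerate as $(\psi_h,\chi_h)_{h\ge1}$ all pairs in which $\psi_h$ is the indicator of a half-line $(-\infty,y]$ with rational $y$, and $\chi_h$ is $\chi$ times a monomial. Rescale each $\chi_h$ so that its supremum and its Lipschitz constant are at most one.

Split an independent and identically distributed sample of size $3n$ into three equal parts, and let $\mathbb E_n$ denote the average over the third part. We take $K$ as known.

1. Put $d'=\lceil n/d+\sqrt n\rceil$, and let $\tilde x^j$ be the first $d'$ coefficients of $X^j$. From disjoint pairwise differences of the $\tilde x^j$ in the first part, compute the shape estimator $\hat T_j$ of Tyler (1987), scaled to have first diagonal entry one.
2. Let $\hat\nu_j$ be the coordinatewise median of $\hat T_j^{-1/2}\tilde x^j$ in the second part. For each observation in the third part, put $\hat S_j=|\hat T_j^{-1/2}\tilde x^j-\hat\nu_j|/\sqrt{d'}$.
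3. Compute
$$
\hat\mu=\frac{\mathbb E_n\{\chi(\hat S)x\}}{\mathbb E_n\chi(\hat S)},\qquad
\hat\Sigma=\frac{\mathbb E_n\{\chi(\hat S)D_{\hat S}^{-1}(x-\hat\mu)(x-\hat\mu)^\top D_{\hat S}^{-1}\}}{\mathbb E_n\chi(\hat S)} .
$$
4. With $\hat\Lambda=(D_{\hat S}\hat\Sigma D_{\hat S})^{-1}$ and $\hat z=\hat\Lambda(x-\hat\mu)$, compute for $h\le H=\lceil\log n\rceil$
$$
\hat m_h=\mathbb E_n\{\psi_h(Y)\chi_h(\hat S)\hat z\},\qquad \hat M_h=\mathbb E_n\{\psi_h(Y)\chi_h(\hat S)(\hat z\hat z^\top-\hat\Lambda)\}.
$$
5. Put $\hat V=\sum_{h\le H}4^{-h}(\hat m_h\hat m_h^\top+\hat M_h\hat\Sigma\hat M_h)$. The estimator $\hat{\mathcal S}\subset E_d$ is the span of the $K$ leading eigenvectors of $\hat V\hat\Sigma$.

We standardize by an estimate of the scatter operator rather than by the spatial sign Kendall's tau operator. For an elliptical law the two share their eigenfunctions but are generally not proportional (Dürre, Tyler and Vogel, 2016), so they do not map a general $\beta$ to the same line.

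## 4. Asymptotic theory

### 4.1 Convergence rate

We use the prediction norm $\|b\|_*^2=\sum_j\langle b^j,\Sigma_{jj}b^j\rangle$. Let $\operatorname{dist}$ be the sine of the largest principal angle between two $K$-dimensional subspaces in this norm, and put
$$
b_d=\sup_{\beta\in\operatorname{ran}B,\ \|\beta\|_*=1}\ \inf_{b\in E_d}\|\beta-b\|_* .
$$

**Assumption 2.** There is a $\kappa>0$ such that $\langle b,\Sigma b\rangle\ge\kappa\|b\|_*^2$ for all $b\in\mathscr H$.

For $p=2$, this says that the canonical correlations between the Gaussian curves stay below $1-\kappa$. It places no restriction on the eigenvalues of the $\Sigma_{jj}$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, the link is minimal, and $\mathcal S_2=\mathcal S_{Y|X}$. If $d\to\infty$, $d/n\to0$ and $b_d\to0$, then*
$$
\operatorname{dist}(\hat{\mathcal S},\mathcal S_{Y|X})=O_p\big(\sqrt{d/n}+b_d\big).
$$
*The conclusion remains valid when $\mu$, $\Sigma$ and $B$ vary with $n$, provided that the link, the law of $S$, the configuration and $\kappa$ are fixed.*

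Combining Theorems 1 and 3 removes the coverage condition.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $p\ge2K-1$ and $\Pi(\theta)\ne0$. Then the conclusion of Theorem 3 holds for every minimal link. In particular, if $b_d=O(d^{-a})$ for some $a>0$ and $d\asymp n^{1/(2a+1)}$, the error is $O_p(n^{-a/(2a+1)})$.*

If the central subspace lies in $E_d$, consistency needs only $n/d\to\infty$, however large $d$ is. The constants are not uniform over links or configurations.

### 4.2 A lower bound when there are too few radii

A statistical query algorithm (Kearns, 1998) adaptively chooses functions of one observation with values in $[-1,1]$. For each, it receives the expectation up to an adversarial error $\tau$. This mimics averages over about $\tau^{-2}$ observations.

Consider whitened and uncorrelated coefficients $X^j=S_jN^j$, with independent $N^j\sim N(0,I_d)$. Fix positive semidefinite matrices $A_{11},\dots,A_{pp}$ with a positive definite sum. Let the $j$th block of $B$ be $OA_{jj}^{1/2}$, where $O$ is an unknown $d\times K$ matrix with orthonormal columns.

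**Theorem 4.** *Let $p<K$ and $\ell\ge1$, and let $S$ have any law. There are a minimal binary link and a constant $c>0$ with the following property for all large $d$. Suppose that a statistical query algorithm with tolerance $d^{-(\ell+1)/8}$ returns, for every $O$ and with probability at least $1/2$, a unit vector whose projection on $\mathcal S_{Y|X}$ has length at least $1/2$. Then it makes at least $\exp(c\sqrt d)$ queries, even if the queries may depend on $S$.*

Since $\ell$ is arbitrary, no fixed power of $d$ is a sufficient sample size for all links in this model of computation. We have not determined the smallest generically sufficient order for $K<p<2K-1$, and we do not treat sparsely observed curves.

## Appendix: Proofs

### A.1 Reduction to a uniqueness problem

Write $t=(s_1^2,\dots,s_p^2)$ and $Q_t(\omega)=\omega^\top\Gamma(s)\omega/2$, so that $Q_{\lambda t}=\lambda Q_t$. Call a tempered distribution $g$ on $\mathbb R^K$ *$\ell$-null* if
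$$
\langle\hat g,Pe^{-Q_t}\rangle=0\quad\text{for all } t\in(0,\infty)^p\text{ and all polynomials }P\text{ of degree less than }\ell ,
$$
where $\hat g$ is the Fourier transform. Equivalently, $g$ annihilates the derivatives of order less than $\ell$ of every $\varphi_s$. In particular, the real and imaginary parts of an $\ell$-null distribution are $\ell$-null.

Each $T_m(\psi,\cdot)$ is real analytic on $(0,\infty)^p$. By Assumption 1, a contraction that vanishes on the support of $S$ therefore vanishes everywhere. Hence $v\in\mathcal N_\ell$ if and only if $\partial_vf_\psi$ is $\ell$-null for every $\psi$. To prove coverage at order $\ell$ for all minimal links, it is enough to prove:

> $(U_\ell)$ If $f$ is bounded and measurable and $g=\partial_vf$ is $\ell$-null, then $g=0$.

Fix such a $g$. Let $\mathcal P_m$ be the space of real homogeneous polynomials of degree $m$ in $\omega$. With $\mathbf 1=(1,\dots,1)$, put
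$$
q=Q_{\mathbf 1},\qquad q_j=\partial_{t_j}Q_t\big|_{t=\mathbf 1}=\tfrac12\sum_l\omega^\top A_{jl}\omega,\qquad \mathbf q^\alpha=\prod_jq_j^{\alpha_j}.
$$
For a polynomial $R$ and $\lambda>0$, define $\Psi_R(\lambda)=\langle\hat g,Re^{-\lambda q}\rangle$. Then $\Psi_R'=-\Psi_{Rq}$. If $R\in\mathcal P_m$, then $\Psi_R(\lambda)$ is a constant times the integral of $f$ against a derivative of order $m+1$ of the $N(0,\lambda\Gamma(\mathbf 1))$ density. Since $f$ is bounded,
$$
|\Psi_R(\lambda)|\le C_R\,\lambda^{-(m+1)/2}\qquad(\lambda>0). \tag{A.1}
$$
Let $\mathcal L=\{R:\Psi_R\equiv0\}$. The functions $Re^{-q}$ are dense in the Schwartz space, so $g=0$ once $\mathcal L$ contains all polynomials.

For $|\alpha|=k\ge1$, the chain rule gives
$$
\partial_t^\alpha e^{-\lambda Q_t}\big|_{t=\mathbf 1}=\sum_{m=1}^k(-\lambda)^mR_{\alpha,m}\,e^{-\lambda q}.
$$
Here $R_{\alpha,m}\in\mathcal P_{2m}$ has coefficients that are polynomial in $\theta$, and $R_{\alpha,k}=\mathbf q^\alpha$. For an uncorrelated configuration, $Q_t$ is linear in $t$, so $R_{\alpha,m}=0$ for $m<k$. Because $g$ is $\ell$-null,
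$$
\sum_{m=1}^k(-\lambda)^m\,\Psi_{PR_{\alpha,m}}(\lambda)=0\qquad(\deg P<\ell). \tag{A.2}
$$

**Lemma 1.** *Suppose that $\mathcal L$ contains all polynomials of degree less than $m$, and that $\mathcal P_m$ is spanned by products $P\mathbf q^\alpha$ with $P$ homogeneous of degree less than $\ell$. Then $\mathcal P_m\subset\mathcal L$.*

*Proof.* If $\alpha=0$, then $P\in\mathcal L$ because $g$ is $\ell$-null. Otherwise, every term of (A.2) except the last involves a polynomial of degree less than $m$ and so vanishes. Hence $P\mathbf q^\alpha\in\mathcal L$. ∎

**Lemma 2.** *Let $\Pi$ be a polynomial in $\theta$ that is nonzero at an uncorrelated configuration with $A_{jj}=a_ja_j^\top$ for some $a_j\in\mathbb R^K$. Then, for every $\Sigma$, its zero set in $\mathscr H^K$ has the properties stated in Theorem 1(a).*

*Proof.* Choose successively $u^j\in\mathscr H_j$ so that the variables $\langle u^j,N^j\rangle$ are uncorrelated with variance one. This is possible because each choice is subject to finitely many linear constraints. The choice $\beta_k^j=a_{jk}u^j$ realizes the given configuration.

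Thus $(\beta_1,\dots,\beta_K)\mapsto\Pi(\theta)$ is a nonzero continuous polynomial, and its zero set is closed and nowhere dense. The Cameron–Martin space of a nondegenerate Gaussian measure is dense, so the leading homogeneous part of this polynomial is nonzero at some Cameron–Martin vector. Every line in that direction meets the zero set in finitely many points, and the conditional measures on these lines have densities. ∎

### A.2 Proof of Theorem 1(b)

Suppose that
$$
\mathcal P_{K+1}=\textstyle\sum_jq_j\mathcal P_{K-1}. \tag{A.3}
$$
Then $\mathcal P_m=\sum_jq_j\mathcal P_{m-2}$ for all $m\ge K+1$. Consequently every $\mathcal P_m$ is spanned by products $P\mathbf q^\alpha$ with $\deg P\le K$. Lemma 1 and induction on $m$ give $(U_{K+1})$.

Condition (A.3) says that a matrix whose entries are linear in $\theta$ has full rank. It holds at the uncorrelated configuration with $q_j=\omega_j^2/2$ for $j\le K$ and $q_j=0$ for $j>K$, since every monomial of degree $K+1$ is divisible by a square. Take for $\Pi$ a maximal minor that is nonzero there, and apply Lemma 2. ∎

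### A.3 Proof of Theorem 1(a)

*Step 1: a reference configuration.* Put $w(x)=\sum_{k=1}^K\omega_kx^{k-1}$ and $w_j=w(j)$. Let $\theta_0$ be the uncorrelated configuration with $q_j=w_j^2/2$ for $j\le p$. We claim that, at $\theta_0$ and for some $r\ge1$, the products $\mathbf q^\alpha$ with $|\alpha|=r$ span $\mathcal P_{2r}$. This is clear for $K=1$, so let $K\ge2$, and let $\mathcal R$ be the algebra generated by the $q_j$.

The polynomial $w^2$ has degree at most $2K-2<p$ in $x$. By interpolation, its coefficients are linear combinations of the $q_j$. Where $w_j\neq0$, expand
$$
w(x)=w_j\big[1+\{w(x)^2-w_j^2\}/w_j^2\big]^{1/2}
$$
in powers of $x-j$ up to order $K-1$. This recovers all of $w$, and shows that $w_j^{2K-3}\omega_k\in\mathcal R$ for all $j$ and $k$. With $L=2K(2K-3)$, it follows that $w_j^L\mathcal P_m\subset\mathcal R$ for every even $m\le K$.

The forms $w_1,\dots,w_K$ are a basis of $\mathcal P_1$. A monomial of degree $2r$ in them is a product of squares times a square-free monomial of even degree at most $K$. For large $r$, the product of squares is divisible by some $w_j^L$, so the monomial belongs to $\mathcal R$. This proves the claim.

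*Step 2: the polynomial $\Pi$.* Fix a set $I$ of multi-indices of length $r$ such that $(\mathbf q^\alpha)_{\alpha\in I}$ is a basis of $\mathcal P_{2r}$ at $\theta_0$, and put $J=|I|$. For general $\theta$ and $z\in\mathbb C$, define
$$
G_\alpha(z)=\sum_{m=1}^r(z+r)(z+r-1)\cdots(z+r-m+1)\,R_{\alpha,m}\,q^{\,r-m}.
$$
This is a form of degree $2r$ in $\omega$. Let $\mathcal M(z)$ be the $J\times J$ matrix whose rows are the coefficients of the $G_\alpha(z)$, $\alpha\in I$, in the monomial basis. Put $\Delta(\theta,z)=\det\mathcal M(z)$.

The polynomial $\Delta$ has real coefficients and degree at most $rJ$ in $z$. Its coefficient of $z^{rJ}$ is the determinant $\Delta_0(\theta)$ of $(\mathbf q^\alpha)_{\alpha\in I}$. Since $\theta_0$ is uncorrelated,
$$
\Delta(\theta_0,z)=\Delta_0(\theta_0)\{(z+1)\cdots(z+r)\}^J,\qquad\Delta_0(\theta_0)\ne0 .
$$
Using resultants of polynomials of formal degree $rJ$, define
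$$
\Pi(\theta)=\Delta_0(\theta)\prod_{c\in\{r+1/2,\;r+1\}}\operatorname{Res}_z\{\Delta(\theta,z),\,\Delta(\theta,-2c-z)\}.
$$
At $\theta_0$, the roots of $\Delta(\theta_0,z)$ are at least $-r$, and those of $\Delta(\theta_0,-2c-z)$ are at most $-r-1$. Thus $\Pi(\theta_0)\ne0$, and Lemma 2 applies.

Now let $\theta$ be real with $\Pi(\theta)\ne0$. If $z$ were a root of $\Delta(\theta,\cdot)$ with real part $-c$, then $\bar z=-2c-z$ would also be a root, and the resultant would vanish. Therefore
$$
\Delta(\theta,z)\ne0\quad\text{whenever }\operatorname{Re}z\in\{-r-\tfrac12,\,-r-1\}. \tag{A.4}
$$

*Step 3: a differential equation.* Let $g=\partial_vf$ be 2-null, and let $P$ be $1$ or one of the $\omega_k$. With $\mathcal D=\lambda\partial_\lambda$, induction on $m$ gives the operator identity
$$
\partial_\lambda^r\,\lambda^m=(\mathcal D+r)\cdots(\mathcal D+r-m+1)\,\partial_\lambda^{\,r-m}\qquad(1\le m\le r).
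$$
Apply $(-\partial_\lambda)^r$ to (A.2) with $\alpha\in I$, and use $\Psi_R'=-\Psi_{Rq}$. The signs cancel, and we obtain
$$
\sum_{m=1}^r(\mathcal D+r)\cdots(\mathcal D+r-m+1)\,\Psi_{PR_{\alpha,m}q^{r-m}}=0 .
$$
In matrix form, $\mathcal M(\mathcal D)(\Psi_{P\omega^\gamma})_{|\gamma|=2r}=0$. Multiplying by the adjugate gives
$$
\Delta(\theta,\mathcal D)\,\Psi_{P\omega^\gamma}=0\qquad(|\gamma|=2r).
$$

Put $c=r+(1+\deg P)/2$. By (A.1), the function $y\mapsto e^{cy}\Psi_{P\omega^\gamma}(e^y)$ is bounded on $\mathbb R$. It solves a linear equation with constant coefficients and characteristic polynomial $\Delta(\theta,z-c)$. By (A.4), this polynomial has no root on the imaginary axis, so the only bounded solution is zero. Hence $\mathcal P_{2r}$ and $\mathcal P_{2r+1}$ are contained in $\mathcal L$.

*Step 4: the remaining degrees.* If $R$ is homogeneous and $Rq\in\mathcal L$, then $\Psi_R$ is constant, and it is zero by (A.1). So $\mathcal L$ contains all polynomials of degree at most $2r+1$.

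Let $\mathcal A$ be the span of the $q_j$. Since $\Delta_0(\theta)\neq0$, we have $\mathcal P_{2r}=\mathcal A^r$. If $\mathcal P_{2k}=\mathcal A^k$ for some $k\ge1$, then
$$
\mathcal P_{2k+2}=\mathcal P_2\mathcal A^k\subset\mathcal A\,\mathcal P_{2k}=\mathcal A^{k+1}.
$$
Thus $\mathcal P_{2k}=\mathcal A^k$ and $\mathcal P_{2k+1}=\mathcal P_1\mathcal A^k$ for all $k\ge r$. Lemma 1 with $\ell=2$ and induction on the degree give $(U_2)$. ∎

### A.4 Proof of Theorem 1(c)

We use a dimension count of the kind employed for elimination in the Weyl algebra (Zeilberger, 1990). Consider differential operators
$$
\mathcal E=\sum_{|\gamma|,|\delta|\le m}a_{\gamma\delta}\,\omega^\gamma\partial_\omega^\delta .
$$
They form a space of dimension $\binom{m+K}{K}^2\asymp m^{2K}$. For $|\alpha|\le\ell$, the function $e^{Q_t}\mathcal E(\omega^\alpha e^{-Q_t})$ is a polynomial in $(s,\omega)$ of degree at most $4m+\ell$. Requiring all these polynomials to vanish imposes $O(m^{K+p})$ linear conditions. Since $p<K$, there is a nonzero solution $\mathcal E$ for large $m$.

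Choose $u\in C_c^\infty(\mathbb R^K)$ such that the formal transpose satisfies $\mathcal E^\top u\ne0$, and define a Schwartz function $f$ by $\hat f=\mathcal E^\top u$. Integration by parts gives
$$
\int f\,\partial^\alpha\varphi_s=0\qquad\text{for all }s\text{ and all }|\alpha|\le\ell. \tag{A.5}
$$
Replace $f$ by a nonzero multiple of its real or imaginary part, so that $f$ is real, $f\not\equiv0$ and $|f|\le1/4$. Let $\pi(x,\{\pm1\})=1/2\pm f(x)$.

This link is minimal, because a nonzero Schwartz function is not invariant in any direction. By (A.5), $T_m(\psi,s)=0$ for $1\le m\le\ell$. ∎

### A.5 Proof of Theorem 2

Here $Q_t=\sum_jt_jq_j$ with $q_j=\omega^\top A_{jj}\omega/2$. Condition (3.1) says that $(\omega^\top A_{jj}\eta)_{j\le p}\ne0$ whenever $\omega,\eta\neq0$.

*Sufficiency in (a).* Let $g=\partial_vf$ be 2-null and let $\mathbf q=(q_1,\dots,q_p)$. Since $\sum_jq_j$ is positive definite, the map $\Phi\mapsto\langle\hat g,P\cdot(\Phi\circ\mathbf q)\rangle$ is a tempered distribution on $\mathbb R^p$ supported in $[0,\infty)^p$. For $\deg P\le1$ its Laplace transform vanishes, so it is zero.

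We have $q_j(\omega)-q_j(\eta)=(\omega-\eta)^\top A_{jj}(\omega+\eta)/2$. By (3.1), $\mathbf q$ is therefore injective up to sign, and its derivative is injective at every $\omega\ne0$. It induces a proper embedding of $(\mathbb R^K\setminus\{0\})/\pm$ into $\mathbb R^p\setminus\{0\}$. Hence every even function in $C_c^\infty(\mathbb R^K\setminus\{0\})$ has the form $\Phi\circ\mathbf q$ with $\Phi\in C_c^\infty(\mathbb R^p)$.

An odd test function $u$ on this set equals $\sum_k\omega_k(\omega_ku/|\omega|^2)$, with even functions in the parentheses. So $\hat g$ is supported at the origin, and $g$ is a polynomial. Its convolution with the $N(0,\lambda I)$ density has the same leading term and is uniformly $O(\lambda^{-1/2})$, because $f$ is bounded. Thus $g=0$.

The negative statements follow from one construction.

**Lemma 3.** *Let $F\subset\mathbb R^K\setminus\{0\}$ be a finite set on which every $q_j$ is constant. Suppose that there are weights $c_\omega$, not all zero, with $\sum_{\omega\in F}c_\omega P(\omega)=0$ whenever $\deg P<\ell$. Then some minimal link has $\mathcal S_\ell\neq\mathcal S_{Y|X}$.*

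*Proof.* Choose $v$ not orthogonal to any point of $F$, and put
$$
f_0(x)=\sum_{\omega\in F}c_\omega e^{i\omega^\top x}/(\omega^\top v).
$$
Then $\partial_vf_0$ is nonzero and $\ell$-null. Let $f_1,\dots,f_{K+1}$ be the real and imaginary parts of $f_0$, together with the functions $\sin(\eta^\top x)$ for $\eta$ in a basis of $v^\perp$. Rescale them so that $|f_k|\le1$, and define $\pi(x,\{\pm k\})=\{1\pm f_k(x)\}/(2K+2)$.

Every $\partial_vf_k$ is $\ell$-null, so $v\in\mathcal N_\ell$. A direction in which the link is invariant must be parallel to $v$, because of the sine functions. It must then be zero, because $\partial_vf_0\neq0$. So the link is minimal. ∎

*Necessity in (a).* Suppose that $\omega,\eta\ne0$ and $\omega^\top A_{jj}\eta=0$ for all $j$. Then $\omega$ and $\eta$ are linearly independent, since $\sum_jA_{jj}$ is positive definite. Apply Lemma 3 with $\ell=2$, giving weight $1$ to $\pm(\omega+\eta)$ and weight $-1$ to $\pm(\omega-\eta)$.

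*Part (b).* Let $\omega$ and $\eta$ be the first two coordinate vectors, and consider positive definite $A_{jj}$ with $(1,2)$ entry zero. The gradient of $\omega^\top A_{jj}\eta$ in $(\omega,\eta)$ consists of the first two columns of $A_{jj}$, which have $2K-2$ free entries. If $p\le2K-2$, we can choose the matrices so that these $p$ gradients are linearly independent. By the implicit function theorem, a solution with $\omega,\eta\ne0$ persists for all nearby configurations. The chosen configuration is attained by some $B$, and $\theta$ is continuous in $B$.

*Part (c).* Start from $q_j=\omega_j^2/2$, $j\le K$. Two properties of this configuration persist nearby. First, the equations $q_j=1/2$, $j\le K$, have a set $F$ of $2^K$ nondegenerate solutions. Second, for each $m<K$, the square-free monomials span $\mathcal P_m$ modulo $\sum_jq_j\mathcal P_{m-2}$.

On $F$, the polynomials of degree less than $K$ are therefore spanned by the $2^K-1$ square-free monomials of degree less than $K$. So weights as in Lemma 3 exist with $\ell=K$. ∎

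### A.6 Proof of Theorem 3

Put $\rho=\sqrt{d/n}$. Constants depend only on the quantities held fixed in the theorem and on the test functions.

*Step 1: the radii.* We use Theorem 1.1 of Lau and Ramachandran (2025). For $\epsilon$ below a small constant and $n\gtrsim d'/\epsilon^2$ centred elliptical observations in $\mathbb R^{d'}$, Tyler's estimator has, up to scale, relative operator norm error at most $\epsilon$, with probability at least $1-\exp(-c\epsilon^2n)$.

Pairwise differences of the $\tilde x^j$ are centred elliptical, and $d'/n\to0$. Our normalization fixes the scale. Hence, for an observation in the third part,
$$
\hat T_j^{-1/2}\tilde x^j-\hat\nu_j=S_jF_jz_j+\delta_j,\qquad z_j\sim N(0,I_{d'}),
$$
where the singular values of $F_j$ tend uniformly to one in probability.

Each coordinate of $S_jF_jz_j$ is symmetric and gives mass at least $cy$ to $(0,y]$ for $y\le1$. By Hoeffding's inequality, each coordinate of $\delta_j$ exceeds $y\le1$ in absolute value with probability at most $2e^{-cny^2}$. Therefore $|\delta_j|=O_p(\sqrt{d'/n})=o_p(1)$.

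Condition on the first two parts, on the event that $|\delta_j|\le1$ and the singular values lie in $[1/2,2]$. Put
$$
c_j=\|F_j\|_{\rm F}/\sqrt{d'},\qquad S'=(c_jS_j)_{j\le p},\qquad \zeta=\max_j\big||F_jz_j|-\|F_j\|_{\rm F}\big| .
$$
Then $c_j\to1$ in probability, and $\zeta$ is sub-Gaussian with bounded norm (Vershynin, 2018, Theorem 6.3.2). Moreover,
$$
|\hat S_j-S_j'|\le(S_j\zeta+1)/\sqrt{d'} . \tag{A.6}
$$
Since $d'\ge\sqrt n$, the event $G=\{\zeta\le d'^{1/4}\}$ holds for all $n$ observations with probability tending to one. On $G$ and for large $n$, if either $\hat S$ or $S'$ lies in the support of $\chi$, then both lie in a fixed compact subset of $(0,\infty)^p$.

*Step 2: the averages.* Steps 3–5 of the algorithm are equivariant under invertible linear maps within each block. We may therefore use coordinates on $E_d$ that are orthonormal for $\|\cdot\|_*$. Write $x=\mu_d+D_{S'}W$. The Gaussian vector $W$ is independent of $S$, and by Assumption 2 its covariance $\Sigma'$ has eigenvalues bounded above and away from zero. Put $\bar W=(1,W^\top)^\top$.

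Let $r_1$ be a monomial in the reciprocals of $p$ variables and $r_2$ an ordinary monomial, both of bounded degree. Define
$$
\hat a=\psi_h(Y)\chi_h(\hat S)r_1(\hat S)r_2(S')1_G,\qquad a=\psi_h(Y)\chi_h(S')r_1(S')r_2(S').
$$
These variables are bounded. By (A.6), $\|\hat a-a\|_{L^2}\le C/\sqrt{d'}\le C\rho$, uniformly in $h$. We claim that
$$
\mathbb E\big\|\mathbb E_n(\hat a\bar W\bar W^\top)-\mathbb E(a\bar W\bar W^\top)\big\|_{\rm op}\le C\rho. \tag{A.7}
$$
For a unit vector $u$, the variable $\hat a(u^\top\bar W)^2$ is sub-exponential with bounded norm. Bernstein's inequality and a net of the sphere bound the fluctuation by $C\rho$, as in Vershynin (2018, Theorem 4.6.1). The Cauchy–Schwarz inequality bounds the bias by $C\|\hat a-a\|_{L^2}$. This proves (A.7). The same bound holds with $\chi$ in place of $\psi_h\chi_h$.

Expand $D_{\hat S}^{-1}$ and $D_{S'}$ over the $p$ blocks. Each average in the algorithm becomes a sum of boundedly many averages of the type in (A.7), multiplied by block projections, $\hat\Sigma^{-1}$ and $\hat\mu-\mu_d$. These factors do not depend on the observation being averaged. Since $\mathbb E\chi(S')$ is bounded away from zero, (A.7) gives successively
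$$
|\hat\mu-\mu_d|+\|\hat\Sigma-\Sigma'\|_{\rm op}=O_p(\rho),\qquad
\sum_{h\le H}2^{-h}\big(|\hat m_h-m_h|+\|\hat M_h-M_h\|_{\rm op}\big)=O_p(\rho).
$$
Here $m_h$ and $M_h$ are the expectations obtained by using $S'$, $\mu_d$ and $\Sigma'$ in place of their estimates.

*Step 3: the population matrices.* Let $B_s$ be the projection of $B$ on $E_d$ in the inner product defined by $\Sigma_s$. Let $\bar B$ be its projection in the norm $\|\cdot\|_*$. By (2.1),
$$
m_h=\mathbb E\{\chi_h(S')B_ST_1(\psi_h,S)\},\qquad M_h=\mathbb E\{\chi_h(S')B_ST_2(\psi_h,S)B_S^\top\}.
$$
For $s$ in a compact set, the two norms are uniformly equivalent and $T_1,T_2$ are bounded. In particular, $\|B_s-\bar B\|_{\rm op}\le Cb_d$. Put $\tau_{mh}=\mathbb E\{\chi_h(S')T_m(\psi_h,S)\}$. Then
$$
\|\hat V-\bar B\,\mathcal W\bar B^\top\|_{\rm op}=O_p(\rho+b_d),\qquad
\mathcal W=\sum_{h\le H}4^{-h}\big(\tau_{1h}\tau_{1h}^\top+\tau_{2h}\bar B^\top\Sigma'\bar B\,\tau_{2h}\big).
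$$
The singular values of $\bar B$ are bounded above and away from zero, since $b_d\to0$ and the Gram matrix of $B$ is $\sum_jA_{jj}$.

It remains to bound $\mathcal W$ from below. First take $S'=S$, and suppose that $v$ annihilates every $\tau_{1h}$ and $\tau_{2h}$. Polynomials are dense in the continuous functions on the support of $\chi$. Hence, for each half-line indicator $\psi$, the contractions of $v$ with $T_1(\psi,s)$ and $T_2(\psi,s)$ vanish on an open set of $s$. By analyticity they vanish everywhere. Half-lines determine finite signed measures, so $v\in\mathcal N_2=\{0\}$.

Finitely many of the $\tau_{mh}$ therefore already have no common null vector. These are continuous in $(c_1,\dots,c_p)$, so the smallest eigenvalue of $\mathcal W$ is bounded away from zero with probability tending to one.

Apply the Davis–Kahan theorem to $\hat\Sigma^{1/2}\hat V\hat\Sigma^{1/2}$ and multiply by $\hat\Sigma^{-1/2}$. This gives $\operatorname{dist}(\hat{\mathcal S},\operatorname{ran}\bar B)=O_p(\rho+b_d)$. Finally, $\operatorname{dist}(\operatorname{ran}\bar B,\mathcal S_{Y|X})\le b_d$. ∎

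### A.7 Proof of Theorem 4

We use the pairwise correlation method of Feldman et al. (2017). Take the link of Section A.4, which depends only on the configuration and on $\ell$. Put $\delta=d^{-1/4}$ and $\tau^2=\delta^{\ell+1}$. By concentration on the sphere and a union bound, there are $M\ge\exp(c'\sqrt d)$ matrices $O$ with $\|O^\top O'\|_{\rm op}\le\delta$ for distinct pairs.

Under a reference law $P_0$, let $Y$ be a fair sign independent of $(X,S)$. The law $P_O$ has density $L_O=1+2Yf(\xi_O)$ with respect to $P_0$, and $\|L_O-1\|^2\le1/4$ in $L^2(P_0)$.

Given $S=s$, the Cauchy–Schwarz inequality shows that the canonical correlations between $\xi_O$ and $\xi_{O'}$ are at most $\delta$. By (A.5), $f$ is orthogonal under $\varphi_s$ to all polynomials of degree at most $\ell$. The Hermite expansion then gives
$$
|\langle L_O-1,L_{O'}-1\rangle|\le\delta^{\ell+1}/4=\tau^2/4 .
$$

Suppose that a query has expectation differing from its $P_0$ expectation by more than $\tau$ under $k$ of the laws $P_O$. Summing these differences with their signs gives $k^2\tau^2\le k/4+k^2\tau^2/4$. Thus $k\le1/(3\tau^2)$.

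Answer every query by its $P_0$ expectation. After $T$ queries, these answers are valid for all but $T/(3\tau^2)$ of the matrices. The central subspaces have pairwise cosines at most $\delta$, so a sum of $k$ of their projections has norm at most $1+k\delta$. For $\delta\le1/8$, a unit vector therefore has projection of length at least $1/2$ on at most eight of them.

For a uniformly chosen $O$, the success probability is at most $\{T/(3\tau^2)+8\}/M$. This is less than $1/2$ unless $T\ge\exp(c\sqrt d)$. ∎
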